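\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Psol}{\mathcal{P}_{\mathrm{sol}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Risk-Free Bidding without an Overdraft:\\ Subadditive Bidders in Sequential Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk-free strategy guarantees a profit in a sequential auction provided that the opposition spends at most $B$. How much can be guaranteed by a strategy that also never loses money when this estimate is wrong? We call such a strategy \emph{solvent}: at no time has the bidder paid more than the value of what she holds. Normalize her value for all $m$ items to $1$. Narayan, Rayaprolu and Vetta gave a solvent strategy with profit $(1-\sqrt B)^2$ for XOS valuations, and noted that their method loses a factor of $\log m$ for general subadditive valuations. We remove the dependence on $m$. For every monotone subadditive valuation and every $B<1$, in both first-price and second-price sequential auctions, a deterministic solvent strategy guarantees $\Omega\big((1-B)^3/\log\frac{2}{1-B}\big)$. As $B\to0$, the best worst-case solvent guarantee is $\frac12-\Theta(B)$.

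Two constructions limit further improvement. For $B\le\frac29$, solvent strategies cannot guarantee more than $\frac12-\frac54B$, although they achieve $\frac12-B$ on identical items. And if the bidder must not overpay for any \emph{subset} of her items, as is true of the XOS strategy, then her worst-case guarantee falls to $O(1/(B\log m))$, even with adaptivity and randomization.
\end{abstract}

\section{Introduction}\label{s:intro}

When is a bidding strategy free of risk? Narayan, Rayaprolu and Vetta~\cite{NRV} proposed the following answer for sequential auctions. Bidder~1 knows her own valuation $v$, scaled so that the whole collection of items is worth $1$. About her opponents she knows only that they will spend at most $B$. She treats them as a single adversary and maximizes her worst-case profit. For fractionally subadditive (XOS) valuations, the best worst-case guarantee is $(1-\sqrt B)^2$. For subadditive valuations on identical items and $B<\frac14$, it tends to $\frac12-B$ as the number of items grows.

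But $B$ is only an estimate. Suppose a strategy runs a deficit in the early rounds and counts on later purchases to repay it. An opponent who is richer than expected can then take all the remaining items and leave Bidder~1 with a loss. To exclude this she must remain \emph{solvent}: after every round, her total payment must be at most the value of the items she holds. The two guarantees above are achieved by solvent strategies, so a wrong estimate can cost Bidder~1 her profit, but nothing more.

For general subadditive valuations, \cite{NRV} identifies an obstacle. The XOS strategy bids in proportion to an additive function lying below $v$. For a subadditive valuation on $m$ items, every such function may have total weight $O(1/\log m)$~\cite{BR11}. The method then guarantees only $O(1/\log m)$, and it guarantees nothing against a constant budget. This raises the question that we study. \emph{Can a subadditive bidder secure a profit independent of the number of items without ever risking a loss?}

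We show that she can, against every budget $B<1$. We also show that the logarithmic obstacle is real for every strategy that, like the XOS strategy, never overpays for any subset of the items it wins.

\subsection{Related Literature}

The closest work is~\cite{NRV}, whose model we use. Backward induction for two-player games in which moves are auctioned goes back to Lazarus et al.~\cite{LLP99}. Meir, Kalai and Tennenholtz~\cite{MKT18} apply such games to the allocation of items. Fikioris et al.~\cite{FKK26} give a pacing rule that wins a proportional share of identical items against a budgeted opponent. In these works money has no value of its own, so solvency is not an issue. No-overbidding constraints have been studied for equilibria of sequential auctions of identical items~\cite{ALV20}, and the risk of a loss has been studied for ascending auctions~\cite{BCV15}.

In simultaneous auctions, the \emph{strong no-overbidding} condition of~\cite{CKS16,BR11} requires the bids on each set to sum to at most its value. Feldman, Fu, Gravin and Lucier~\cite[Lemmas 3 and 5]{FFGL13} proved that, against any distribution of opposing bids with expected sum $B$, a subadditive bidder has a bid with expected profit at least $\frac12-B$. Moreover, this bid can be chosen to satisfy strong no-overbidding. Their idea is to compare the bidder with a copy of herself. Related comparisons underlie recent constant-factor results on prophet inequalities~\cite{CC23} and maximin shares~\cite{FF26}.

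A comparison of two copies also works in a sequential auction if deficits are allowed (see Section~\ref{ss:small-lb}), and we claim no novelty for that step. Our subject is solvency. In~\cite{FFGL13}, overbidding is removed by deleting a maximal overpriced set from the bid vector. A sequential bidder cannot do this, because she has already paid for most of such a set by the time it appears. Theorem~\ref{thm:strong} shows that no other method can give her the same guarantee.

We borrow three further tools. These are the ``be the leader'' inequality of online learning~\cite{KV05}, exponential potentials in the style of Erd\H{o}s and Selfridge~\cite{ES73}, and the entropy method for inequalities of Brascamp--Lieb type~\cite{CLL06,CCE09}. We prove the forms that we need.

\subsection{Overview and Results}

Throughout, valuations are monotone, subadditive and normalized, and all results apply to both first-price and second-price auctions. Section~\ref{s:model} defines the model and reduces the game to a question about trees of prices. Section~\ref{s:example} presents a small example in which solvency restricts the bidder.

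Section~\ref{s:main} contains our main result. For every $B<1$, a deterministic solvent strategy guarantees $\Omega\big((1-B)^3/\log\frac2{1-B}\big)$, whatever the number of items. The range of budgets is best possible, since nothing can be guaranteed for a single item when $B\ge1$. As a corollary, one randomized solvent strategy, which does not know $B$, obtains the same guarantee in expectation up to a factor of $O(\log^2\frac2{1-B})$.

In Section~\ref{s:small} we prove that the best worst-case solvent guarantee is $\frac12-\Theta(B)$ as $B\to0$. The upper bound is $\frac12-\frac54B$, for $B\le\frac29$. Hence the bound for identical items in~\cite{NRV} does not extend to distinct items under solvency. In Section~\ref{s:strong} we construct valuations for which a bidder who never overpays for any subset can guarantee only $O(1/(B\log m))$.

We do not determine the exact solvent guarantee. As $B\to1$, our lower bound and the upper bound $(1-\sqrt B)^2$ differ by a factor of order $\frac1{1-B}\log\frac2{1-B}$. We have not optimized constants, and we do not claim that our strategies can be computed efficiently.

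\section{The Model}\label{s:model}

\subsection{Sequential Auctions and Solvent Strategies}

The items $I=[m]=\{1,\dots,m\}$ are sold in this order, each by a first-price or second-price auction. Bidder~1 has a monotone valuation $v$ with $v(\emptyset)=0$ and $v(I)=1$. It is \emph{subadditive}: $v(S\cup T)\le v(S)+v(T)$ for all $S,T\subseteq I$. Her profit is the value of her items minus her payments. The adversary starts with a budget $B$ and cannot bid more than what remains of it. Ties may be broken arbitrarily.

We consider two restrictions on her strategy. Each must hold against all opposing bids, whether or not they respect the budget, and for all outcomes of her own randomization.
\begin{itemize}
\item {\tt Solvent.} After every round, her total payment is at most the value of the set she holds.
\item {\tt Strongly Solvent.} For every subset $T$ of the items she wins, her payments for $T$ sum to at most $v(T)$.
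\end{itemize}
Since the opponents can outbid her on all remaining items at any time, a strategy is solvent exactly when it can never end in a loss. Let $\Psol(B)$ be the infimum, over all $m$ and all such $v$, of the best expected profit that solvent strategies can guarantee against budget $B$.

The XOS strategy of~\cite[Theorem 4.1]{NRV} bids below an additive function that lies below $v$, so it is strongly solvent. For identical items and $B<\frac14$, the strategy of~\cite[Theorem 5.3]{NRV} bids at most $2B/m$ per item. Any $j$ identical items are worth at least $1/\lceil m/j\rceil\ge j/(2m)$, so this strategy is strongly solvent too. Table~\ref{tab:results} compares these results with ours.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Valuations and Strategies & Lower Bound & Upper Bound\\
\hline
\multicolumn{3}{|c|}{From \cite{NRV}, as $m\to\infty$}\\
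\hline
XOS, strongly solvent & $(1-\sqrt B)^2$ & $(1-\sqrt B)^2$\\
Subadditive (identical), strongly solvent, $B<\frac14$ & $\frac12-B$ & $\frac12-B$\\
\hline
\multicolumn{3}{|c|}{This paper}\\
\hline
Subadditive, solvent, $B<1$ & $\Omega\big((1-B)^3/\log\frac2{1-B}\big)$ & $(1-\sqrt B)^2$ \cite{NRV}\\
Subadditive, solvent, $B\le\frac29$ & $\frac12-O(B)$ & $\frac12-\frac54B$\\
Subadditive, strongly solvent & --- & $O(1/(B\log m))$\\
\hline
\end{tabular}
\caption{Worst-Case Guarantees in Sequential Auctions}
\label{tab:results}
\end{table}

\subsection{Bidding against a Price Tree}

It is convenient to let the adversary announce his bids. A \emph{price tree} specifies a price $p_t(R)\ge0$ for each round $t$ and each set $R\subseteq[t-1]$ of earlier purchases. For $S\subseteq I$ we write $S_t=S\cap[t]$, and we abbreviate $p_t(S_{t-1})$ to $p_t$. Let
\[
P_t(S)=\sum_{s\le t,\ s\in S}p_s
\qquad\text{and}\qquad
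C_t(S)=\sum_{s\le t,\ s\notin S}p_s .
\]
These are the payments of Bidder~1 and of the adversary. The tree \emph{has budget $B$} if $C_m(S)\le B$ for all $S$. Applying this to the set $S_{t-1}$ shows that $C_{t-1}(S)+p_t\le B$, so every price is a legal bid.

The \emph{profit} of $S$ is $v(S)-P_m(S)$. The set $S$ is \emph{solvent} if $P_t(S)\le v(S_t)$ for all $t$. It is \emph{strongly solvent} if $\sum_{t\in T}p_t\le v(T)$ for all $T\subseteq S$.

\begin{prop}\label{prop:tree}
\emph{(i)} Suppose that in some price tree with budget $B$ every solvent set has profit at most $u$. Then no solvent strategy, even a randomized one, guarantees more than $u$ against budget $B$. The same holds with ``strongly solvent'' in place of ``solvent''.

\emph{(ii)} Suppose that $B<B'$ and that every price tree with budget $B'$ has a solvent set of profit at least $u$. Then a deterministic solvent strategy guarantees $u$ against budget $B$.
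\end{prop}

\begin{proof}
For (i), the adversary bids the prices of the tree. In either format he pays at most the price when he wins, and Bidder~1 pays at least the price when she wins. So his bids are legal, her set is (strongly) solvent in the tree, and her profit is at most $u$.

For (ii), consider states $(t,S,P,\beta)$ with $S\subseteq[t]$ and $P,\beta\ge0$. For $t<m$ and $p\in[0,\beta]$, define the successors
\[
\mathrm{Win}(p)=(t+1,\,S\cup\{t+1\},\,P+p,\,\beta),
\qquad
\mathrm{Lose}(p)=(t+1,\,S,\,P,\,\beta-p).
\]
A state is \emph{good} if $P\le v(S)$ and the following holds. If $t=m$, then $v(S)-P\ge u$. If $t<m$, then for every $p\in[0,\beta]$ at least one of the two successors is good. By backward induction, enlarging $S$ preserves goodness, and for fixed $t$ and $S$ the good pairs $(P,\beta)$ form a closed set.

Suppose that $(0,\emptyset,0,B')$ is not good. At each state that is not good and has $P\le v(S)$ and $t<m$, post a price for which neither successor is good. Once $P>v(S)$, post zero prices. In this tree, which has budget $B'$, every solvent set has profit less than $u$. This contradicts the hypothesis, so the initial state is good.

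Bidder~1 maintains a good state as follows. One of $\mathrm{Win}(0)$ and $\mathrm{Lose}(0)$ is good, and hence $\mathrm{Win}(0)$ is good. She bids the largest $b\in[0,\beta]$ for which $\mathrm{Win}(b)$ is good. If she wins, she moves to $\mathrm{Win}(b)$. If she loses and $b<\beta$, then $\mathrm{Lose}(p)$ is good for all $p\in(b,\beta]$. So $\mathrm{Lose}(b)$ is good, and she moves there. If she loses and $b=\beta$, she bids zero from then on.

Her true payment never exceeds $P$, so the strategy is solvent. Each loss costs the adversary at least her bid, so the last case requires him to spend at least $B'$. Against budget $B$ she therefore ends in a good state.
\end{proof}

\section{Example: The Majority Auction}\label{s:example}

A bidder can be exposed to a loss even when her valuation is complement-free. Take an odd number $n\ge3$ of items and a unit $\eta>0$, and ignore normalization for now. In the \emph{majority auction}, a nonempty set is worth $\eta$ if it is a minority of the items, $2\eta$ if it is a proper majority, and $3\eta$ if it contains every item. This valuation is subadditive, because one of any two sets covering all the items is a majority.

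Let $\eta<B<2\eta$ and let $n$ be large. By bidding slightly more than $2B/(n+1)$ until she holds a majority, Bidder~1 guarantees a profit of about $2\eta-B>0$. But just before her last purchase she has paid about $B$ for a set worth $\eta$.

We now show that a solvent bidder can be kept from a majority altogether, by an adversary who spends little more than she does. The following pricing rule will be used again in Section~\ref{s:strong}.

\begin{claim}\label{clm:weights}
Let $\mathcal U$ be a nonempty family of sets of items. Let $w,M>0$, $\gamma\in(0,1]$ and $\lambda\in(0,1)$. There is a price tree such that, for all $S$ and $t$:
\begin{enumerate}
\item[(a)] $\lambda C_t(S)\le w+\min(P_t(S),M)$;
\item[(b)] if $P_t(S)\le M$, then every $U\in\mathcal U$ satisfies
$(1+\gamma)^{|U_t\cap S|}(1-\lambda\gamma)^{|U_t\setminus S|}\le|\mathcal U|\,(1+M/w)$.
\end{enumerate}
\end{claim}

\begin{proof}
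Give each $U\in\mathcal U$ the initial weight $w/|\mathcal U|$. The price of item $t$ is $\gamma$ times the total weight of the sets containing $t$. These weights are then multiplied by $1+\gamma$ if Bidder~1 buys the item, and by $1-\lambda\gamma$ if she does not. Once her payments exceed $M$, all later prices are zero.

While $P_t\le M$, the weights are positive and sum to $w+P_t-\lambda C_t$. This gives (a) and (b) in that case. The adversary pays nothing in or after the round in which her payments pass $M$, so (a) always holds.
\end{proof}

\begin{claim}\label{clm:majority}
Let $\delta\in(0,1)$, and let $n$ be odd and sufficiently large in terms of $\delta$ and $\eta$. The majority auction has a price tree in which every set satisfies $C_n(S)\le(\delta+\min(P_n(S),\eta))/(1-\delta)$, and every solvent set satisfies $P_n(S)\le v(S)\le\eta$.
\end{claim}

\begin{proof}
Apply Claim~\ref{clm:weights} with $\mathcal U=\{[n]\}$, $w=\gamma=\delta$, $\lambda=1-\delta$ and $M=\eta$. The first assertion is (a).

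Suppose a solvent set is a majority, and consider the moment just before it becomes one. Bidder~1 has bought $(n-1)/2$ items, declined at most $(n-1)/2$, and paid at most $\eta$. Since $(1+\delta)(1-\delta+\delta^2)=1+\delta^3$, part (b) gives $(1+\delta^3)^{(n-1)/2}\le1+\eta/\delta$. This is false for large $n$.
\end{proof}

\section{A Solvent Guarantee for Subadditive Valuation Functions}\label{s:main}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
For every normalized monotone subadditive valuation and every $B\in(0,1)$, a deterministic solvent strategy guarantees a profit of at least
\[
\frac{(1-B)^3}{10290\,\ln\frac{7}{1-B}} .
\]
\end{theorem}

The theorem follows from Proposition~\ref{prop:tree}(ii) and the next proposition, applied with $\epsilon=(1-B)/7$.

\begin{prop}\label{prop:main}
Let $0<\epsilon\le\frac17$. For every normalized monotone subadditive valuation, every price tree with budget $B'=1-6\epsilon$ has a solvent set of profit at least $\epsilon^3/(30\ln\frac1\epsilon)$.
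\end{prop}

Here is the idea. Suppose that every solvent set has profit less than $u$. Send many buyers through the tree, and stop each one as soon as she becomes insolvent. A stopped buyer holds a set worth less than her payments. A surviving buyer holds a set worth less than her payments plus $u$. If the buyers cover $I$ at a total price bounded away from $1$, and few of them survive, then we contradict subadditivity.

These requirements conflict. With too few buyers, all of them may become insolvent before the end. Replacing them is expensive, since each newcomer may face an adversary with a fresh budget. With too many buyers, too many may survive. We therefore tune the population to a critical size, at which the survivors are just numerous enough to cover the last item. This size can be arbitrarily large, but it will cancel from the final bound.

\subsection{A Single Random Buyer}

Set
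\[
q=\frac{\epsilon^2}{15\ln(1/\epsilon)},\qquad u=\frac{\epsilon q}{2},\qquad T=B'+\epsilon=1-5\epsilon .
\]
Fix a price tree with budget $B'$, and assume for a contradiction that every solvent set has profit less than $u$. Define
\[
\phi(z)=q\,(1-e^{-z/\epsilon})\ \text{ for } z\ge0,\qquad \phi(z)=0\ \text{ for } z<0 .
\]

We construct a random set $S$ one round at a time. Let $Y_t=1$ if $P_s(S)\le v(S_s)$ for all $s<t$, and let $Y_t=0$ otherwise. When $Y_t=1$ we say that the buyer is \emph{live} in round $t$. Let
\[
L_t=\min(B',\,p_1+\dots+p_t)
\]
be the truncated sum of the prices she has been quoted. Both $Y_t$ and $L_t$ are functions of $S_{t-1}$. Along every path, $Y_t$ is non-increasing and $L_t$ is non-decreasing.

The construction has one parameter, $r>0$. Given the distribution of $S_{t-1}$, define
\[
h_t(\tau)=\E[Y_t\,\phi(\tau-L_t)],\qquad
\tau_t=\max\{\tau\in[0,T]:h_t(\tau)\le r\}.
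\]
Conditional on $S_{t-1}$, the buyer purchases item $t$ with probability
\begin{equation}\label{eq:rate}
x_t=Y_t\,\phi(\tau_t-L_t)\le q .
\end{equation}
Thus she buys only while the prices she has seen sum to less than a threshold, unless the truncation applies. Importantly, the thresholds $\tau_t$ are deterministic.

\begin{claim}\label{clm:critical}
There is an $r\in(0,q)$ for which $\E[x_t]=r$ for all $t$, and $\Pr[Y_m=1]\le2r/q$.
\end{claim}

\begin{proof}
The function $h_t$ is continuous and non-decreasing, with $h_t(0)=0$. It is strictly increasing wherever it is positive. Hence $h_t(\tau)<r$ for $0\le\tau<\tau_t$, and $h_t(\tau)>r$ for $\tau_t<\tau\le T$. Each of these strict inequalities persists under small changes to $r$ and to the distribution of $S_{t-1}$, so $\tau_t$ depends continuously on both. By induction on $t$, the distribution of $S_t$ is continuous in $r$. Therefore so is $h_m(T)$.

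For $r=q$ we have $h_m(T)<r$. On the other hand, $\E[x_t]\le r$ for all $t$. So with probability at least $1-mr$ the buyer purchases nothing and remains live. Since $T-L_m\ge\epsilon$, we get $h_m(T)\ge(1-mr)\phi(\epsilon)>r$ for all sufficiently small $r$. By the intermediate value theorem, some $r\in(0,q)$ satisfies $h_m(T)=r$.

For this $r$, the monotonicity of $Y_t$ and $L_t$ gives $h_t(T)\ge h_m(T)=r$. Hence $\E[x_t]=h_t(\tau_t)=r$ for all $t$. Finally,
\[
r=h_m(T)\ge\phi(\epsilon)\Pr[Y_m=1]\ge\tfrac q2\Pr[Y_m=1].\qedhere
\]
\end{proof}

Fix this value of $r$. We next show that the buyer's set has low expected value.

\begin{claim}\label{clm:cheap}
$\E[v(S)]\le r\,(1-4\epsilon+2q)$.
\end{claim}

\begin{proof}
Let $\Phi(z)=\int_0^z\phi$. This function is convex and non-negative, with $\Phi(0)=0$. Put $\tau_0=L_0=0$ and $X_t=\tau_t-L_t$. By convexity,
\[
\Phi(X_t)-\Phi(X_{t-1})\le\phi(X_t)\,(X_t-X_{t-1}).
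\]
The live rounds form an initial segment. Summing over them gives $\sum_tx_t(X_t-X_{t-1})\ge0$ on every path. As the thresholds are deterministic, it follows that
\begin{equation}\label{eq:leader}
\E\sum_tx_t(L_t-L_{t-1})\ \le\ \sum_t\E[x_t]\,(\tau_t-\tau_{t-1})\ =\ r\tau_m\ \le\ rT .
\end{equation}

To account for the truncation, write $p_t=(L_t-L_{t-1})+e_t$, where $e_t\ge0$. We have $\sum_tp_t=P_m+C_m\le P_m+B'$, and so $\sum_te_t\le P_m$. By (\ref{eq:rate}) and (\ref{eq:leader}),
\[
\E[P_m]=\E\sum_tx_tp_t\le rT+q\,\E[P_m].
\]
Thus $\E[P_m]\le rT/(1-q)\le r(T+2q)$.

If $S$ is not solvent, then the buyer purchased nothing after her first violation, so $v(S)<P_m$. If $S$ is solvent, then $Y_m=1$ and, by assumption, $v(S)<P_m+u$. Consequently,
\[
\E[v(S)]\le r(T+2q)+u\cdot\frac{2r}{q}=r\,(1-4\epsilon+2q).\qedhere
\]
\end{proof}

\subsection{A Population of Buyers}

Each item lies in $S$ with probability $r$, so we have a cheap fractional cover of $I$. For an XOS valuation this would already be a contradiction. For a subadditive valuation we need a true cover, and independent copies of $S$ could waste a factor of $\log m$. We instead couple the copies so that they share out the items. The coupling must leave them independent enough for a Chernoff bound.

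\begin{claim}\label{clm:couple}
Let $y_1,\dots,y_N\in[0,\frac12]$. There is a random vector $\xi\in\{0,1\}^N$ with $\Pr[\xi_i=1]=y_i$ for all $i$, such that:
\begin{enumerate}
\item[(a)] if $\sum_iy_i\ge1$, then $\xi$ is never the zero vector;
\item[(b)] for all positive functions $f_1,\dots,f_N$ on $\{0,1\}$, we have $\E\prod_if_i(\xi_i)\le\prod_i\big(\E[f_i(\xi_i)^3]\big)^{1/3}$.
\end{enumerate}
\end{claim}

\begin{proof}
We may assume that every $y_i$ is positive. Let $Q=\sum_iy_i$.\medskip

\noindent{\tt Case 1:} $Q<1$. Take independent coordinates. Then (b) follows from Jensen's inequality.\medskip

\noindent{\tt Case 2:} $Q=1$. Let $\xi$ be the $i$th unit vector with probability $y_i$. Write $D$ for relative entropy and $d$ for its binary version. For any distribution $\rho$ on $[N]$, the inequality $\ln z\le z-1$ gives
\[
(1-\rho_i)\ln\frac{1-\rho_i}{1-y_i}\ \le\ (y_i-\rho_i)+\frac{(y_i-\rho_i)^2}{1-y_i}.
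\]
Each $|y_i-\rho_i|$ is at most $\frac12\|y-\rho\|_1$. So, by Pinsker's inequality, $\sum_i(y_i-\rho_i)^2\le\frac12\|y-\rho\|_1^2\le D(\rho\|y)$. Summing over $i$ and using $y_i\le\frac12$, we obtain
\[
\sum_id(\rho_i\|y_i)\le3D(\rho\|y).
\]
Now recall the Gibbs variational principle, $\ln\E_\mu F=\max_\nu\,(\E_\nu\ln F-D(\nu\|\mu))$. Let $\rho$ attain this maximum for $\mu=y$ and $F=\prod_if_i(\xi_i)$. Then
\begin{align*}
\ln\E\prod_if_i(\xi_i)
&=\sum_i\E_\rho\ln f_i(\xi_i)-D(\rho\|y)\\
&\le\frac13\sum_i\Big(\E_\rho\ln f_i(\xi_i)^3-d(\rho_i\|y_i)\Big)
\ \le\ \frac13\sum_i\ln\E[f_i(\xi_i)^3].
\end{align*}
The last step applies the same principle to each coordinate.\medskip

\noindent{\tt Case 3:} $Q>1$. Draw $\zeta$ as in Case~2, with marginals $y_i/Q$. Form $\xi$ by independently switching each zero coordinate to one, with the probability that makes its marginal $y_i$. Apply Case~2 to the functions $g_i(z)=\E[f_i(\xi_i)\mid\zeta_i=z]$. Then (b) follows, since $\E[g_i(\zeta_i)^3]\le\E[f_i(\xi_i)^3]$ by Jensen's inequality.
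\end{proof}

Now take
\[
N=\left\lceil\frac{1+\epsilon}{(1-\epsilon)\,r}\right\rceil
\]
buyers, each following her own path in the tree. In round $t$, buyer $i$ computes $x_t^i$ from her own history by (\ref{eq:rate}). Conditional on all the histories, their decisions are drawn using Claim~\ref{clm:couple}. Each of the resulting sets $S^1,\dots,S^N$ has the same distribution as $S$. Moreover, every positive function $F$ satisfies
\begin{equation}\label{eq:product}
\E\prod_{i=1}^NF(S^i)\le\big(\E[F(S)^3]\big)^{N/3}.
\end{equation}
To see this, let $G_t(S_t)=(\E[F(S)^3\mid S_t])^{1/3}$. By Claim~\ref{clm:couple}(b), the product $\prod_iG_t(S^i_t)$ is a supermartingale. Comparing $t=m$ with $t=0$ gives (\ref{eq:product}).

It remains to show that the purchase probabilities sum to at least $1$ in every round. A union bound over the rounds would reintroduce $\log m$. We avoid it by writing the sum as an average of counts that are monotone in time.

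\begin{claim}\label{clm:cover}
With probability at least $1-\epsilon$, we have $S^1\cup\dots\cup S^N=I$.
\end{claim}

\begin{proof}
For $\theta\in[0,T]$, let $A_t(\theta)$ be the number of buyers $i$ with $Y_t^i=1$ and $L_t^i\le\theta$. Let $\mu_t(\theta)=\E[A_t(\theta)]$. Both quantities are non-increasing in $t$. Define the largest shortfall at level $\theta$ by
\[
\Delta(\theta)=\max_t\big((1-\epsilon)\mu_t(\theta)-A_t(\theta)\big).
\]

\noindent{\tt One Level.} Fix $\theta$ and omit it from the notation. Put $\lambda=\epsilon/3$. Applying (\ref{eq:product}) with $F=\exp(-\lambda Y_t\one[L_t\le\theta])$ gives
\[
\E[e^{-\lambda A_t}]\le\Big(1-\frac{\mu_t}{N}(1-e^{-\epsilon})\Big)^{N/3}
\le\exp\Big(-\frac{\mu_t}{3}\Big(\epsilon-\frac{\epsilon^2}{2}\Big)\Big).
\]
Hence $\E\exp\big(\lambda((1-\epsilon)\mu_t-A_t)\big)\le\exp(-\epsilon^2\mu_t/6)$.

Group the rounds by the value $j=\lfloor\mu_t\rfloor$. If $t'$ is the last round in the group of $t$, then $\mu_t\le\mu_{t'}+1$ and $A_t\ge A_{t'}$. So we need only one term for each group:
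\begin{equation}\label{eq:level}
\E[e^{\lambda\Delta}]\le e^{\lambda}\sum_{j\ge0}e^{-\epsilon^2j/6}
\le e^{\lambda}\Big(1+\frac6{\epsilon^2}\Big)\le\frac7{\epsilon^2}\le\epsilon^{-3}.
\end{equation}

\noindent{\tt All Levels.} Let $Z=\int_0^Te^{\lambda\Delta(\theta)}\,d\theta$. Since $T\le1$, inequality (\ref{eq:level}) and Markov's inequality show that $Z\le\epsilon^{-4}$ with probability at least $1-\epsilon$. Assume that this event occurs, and fix a round $t$.

On $[0,\tau_t]$, define $k(\theta)=\epsilon^{-1}e^{-(\tau_t-\theta)/\epsilon}$. All integrals below are over this interval. We have $\int k\le1$ and $k\le1/\epsilon$. Also $\phi(\tau_t-L)=q\int k(\theta)\one[L\le\theta]\,d\theta$ for every $L\ge0$. Therefore
\[
\sum_ix_t^i=q\int kA_t\qquad\text{and}\qquad Nr=q\int k\mu_t .
\]
Let $y=5\ln(1/\epsilon)\ge1$. Every real $z$ satisfies $z\le y-1+e^{z-y}$, and so
\[
\lambda\int k\Delta\ \le\ y-1+\frac{e^{-y}Z}{\epsilon}\ \le\ y .
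\]
By the choice of $q$, this gives $q\int k\Delta\le qy/\lambda=\epsilon$. We conclude that
\[
\sum_ix_t^i\ \ge\ (1-\epsilon)Nr-q\int k\Delta\ \ge\ (1+\epsilon)-\epsilon\ =\ 1 .
\]
By Claim~\ref{clm:couple}(a), some buyer purchases item $t$. This holds for every $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Whenever the sets cover $I$, subadditivity gives $\sum_iv(S^i)\ge1$. By Claims~\ref{clm:cheap} and~\ref{clm:cover},
\[
1-\epsilon\ \le\ N\,\E[v(S)]\ \le\ Nr\,(1-4\epsilon+2q).
\]
Since $r<q$, we have $Nr\le(1+\epsilon+q)/(1-\epsilon)$. Hence
\[
1-4\epsilon+2q\ \ge\ \frac{(1-\epsilon)^2}{1+\epsilon+q}\ \ge\ (1-2\epsilon)(1-\epsilon-q)\ \ge\ 1-3\epsilon-q .
\]
This says that $3q\ge\epsilon$, which is false because $q\le\epsilon^2\le\epsilon/7$. So some solvent set has profit at least $u=\epsilon^3/(30\ln\frac1\epsilon)$.
\end{proof}

Because a wrong estimate never causes a loss, Bidder~1 can afford to guess the budget.

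\begin{corollary}\label{cor:unknown}
For every normalized monotone subadditive valuation there is one randomized solvent strategy that, for every $B\in(0,1)$, guarantees an expected profit of $\Omega\big((1-B)^3/\log^3\frac2{1-B}\big)$. The implied constant is absolute.
\end{corollary}

\begin{proof}
Choose $j\ge1$ with probability $\frac1{j(j+1)}$, and play the strategy of Theorem~\ref{thm:main} for budget $1-2^{-j}$. The least $j$ with $1-2^{-j}\ge B$ satisfies $2^{-j}\ge(1-B)/2$. This choice alone contributes the stated amount, and every other choice contributes at least zero.
\end{proof}

\section{Bounds for Small Budgets}\label{s:small}

We now show that $\Psol(B)=\frac12-\Theta(B)$ as $B\to0$, and that the coefficient of $B$ is strictly worse than it is for identical items.

\subsection{The Small-Budget Lower Bound}\label{ss:small-lb}

Bidder~1 first uses Proposition~\ref{prop:main} to earn a reserve of $B$. After that she can afford the two-copy comparison of~\cite{FFGL13}.

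\begin{theorem}\label{thm:small-lb}
There is an absolute constant $K$ such that $\Psol(B)\ge\frac12-KB$ for all $B\in(0,1)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:tree}(ii) with $B'=2B$, it suffices to find a solvent set of profit $\frac12-O(B)$ in every tree with budget $B$.

Let $c<\frac12$ be the profit given by Proposition~\ref{prop:main} for $\epsilon=\frac1{12}$, that is, for budget $\frac12$. We may assume that $B\le c$, as otherwise the empty set suffices. Let $s$ be the first index with $v([s])\ge B/c$, and put $E=(2+1/c)B$. We find a set $R\subseteq[s]$ that is solvent through round $s$ and satisfies
\begin{equation}\label{eq:reserve}
v(R)-P_s(R)\ge B,\qquad P_s(R)\le E,\qquad v\big(R\cup(I\setminus[s])\big)\ge1-E .
\end{equation}

\noindent{\tt Case 1:} $v(\{s\})\ge2B$. Take $R=\{s\}$. Its price is at most $B$, and $v([s-1])<B/c$. This gives (\ref{eq:reserve}).\medskip

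\noindent{\tt Case 2:} $v(\{s\})<2B$. Then $B/c\le v([s])\le E$. Apply Proposition~\ref{prop:main} to the first $s$ items, with values and prices divided by $v([s])$. The scaled budget is at most $c<\frac12$, so we obtain a solvent set $R$ of profit at least $c\,v([s])\ge B$. Also $P_s(R)\le v(R)\le E$, and $v(I\setminus[s])\ge1-E$ by subadditivity.\medskip

Now start two buyers from $R$. Give each later item to the buyer who is quoted the lower price, breaking ties arbitrarily. Whatever one buyer pays is at most what the adversary pays in the same round on the other buyer's path. So each buyer pays at most $B$ after round $s$, and both remain solvent by (\ref{eq:reserve}). Their sets have union $R\cup(I\setminus[s])$, so one of them is worth at least $(1-E)/2$. Its profit is at least $\frac12-\frac32E-B$.
\end{proof}

If deficits are allowed, the two buyers can start from the empty set, and every tree has a set of profit at least $\frac12-B$. The further loss in the next theorem is therefore due to solvency alone.

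\subsection{The Small-Budget Upper Bound}

\begin{theorem}\label{thm:small-ub}
$\Psol(B)\le\frac12-\frac54B$ for all $B\in(0,\frac29]$.
\end{theorem}

We need the upper bound for uniform additive auctions from~\cite[Theorem 4.2]{NRV}, in the form of a price tree. For completeness we give a short proof, using the prices from that paper. Let $F_n(\beta)=\max(0,\sqrt n-\sqrt\beta)^2$, and let $H_n$ be the $n$th harmonic number.

\begin{claim}\label{clm:additive}
Suppose that $n$ items are each worth $1$, additively. For every $\beta\ge0$ there is a price tree with budget $\beta$ in which every set has profit at most $F_n(\beta)+2H_n$.
\end{claim}

\begin{proof}
Put $s=\sqrt n-\sqrt{n-1}$ and $z=\sqrt n-\sqrt\beta$. Then $s^2\le1/n$ and $1-2sz=2s\sqrt\beta-s^2$. By induction on $n$, it suffices to find a first price $p\in[0,\beta]$ with
\[
F_{n-1}(\beta-p)\le F_n(\beta)\qquad\text{and}\qquad1-p+F_{n-1}(\beta)\le F_n(\beta)+2s^2 .
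\]
If $z\le0$, take $p=1$. So assume that $z>0$, and note that $F_n(\beta)=z^2$ and $F_{n-1}(\beta)\le(z-s)^2$. If $\sqrt\beta\ge s$, take $p=\beta-(\sqrt\beta-s)^2=1-2sz$. Then $F_{n-1}(\beta-p)=z^2$, and $2sz+(z-s)^2=z^2+s^2$. If $\sqrt\beta<s$, take $p=0$ and use $1\le2sz+s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small-ub}]
Set $\eta=\frac34B$, $b=\frac94B$ and $a=\frac12-\frac94B\ge0$. Fix a small $\delta>0$ and then a large odd $n$. There are three consecutive blocks of $n$ items, and the value of a set is the sum of its values in the blocks.
\begin{itemize}
\item {\tt Block 1} is the majority auction with unit $\eta$.
\item {\tt Block 2} is additive, with each item worth $b/n$.
\item {\tt Block 3} gives value $a$ to every nonempty proper subset, and value $2a$ to the whole block.
\end{itemize}
This valuation is monotone and subadditive, and its total value is $3\eta+b+2a=1$.

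In Block~1 the adversary uses the tree of Claim~\ref{clm:majority}. Suppose that he spends $C$ there. For small $\delta$, the amount $\beta=B-\delta-C$ lies in $(0,b)$. In Block~2 he uses the tree of Claim~\ref{clm:additive}, scaled by $b/n$, with budget $\beta$. In Block~3 he posts the price $\delta$ until Bidder~1 declines an item, and posts zero afterwards. The whole tree has budget $B$.

Consider a solvent set, and let $P$ be its payment in Block~1. By Claim~\ref{clm:majority}, we have $0\le P\le\eta$ and $\beta\ge B-P-O(\delta)$, and the profit in Block~1 is at most $\eta-P$. The profit in Block~2 is at most $(\sqrt b-\sqrt\beta)^2+2bH_n/n$. The profit in Block~3 is at most $a$, provided that $n\delta\ge a$.

Thus, up to an error that vanishes as $n\to\infty$ and then $\delta\to0$, the total profit is at most
\[
a+\max_{0\le P\le\eta}\Big(\eta-P+\big(\sqrt b-\sqrt{B-P}\big)^2\Big).
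\]
The expression being maximized is convex in $P$, and it equals $B$ at both $P=0$ and $P=\eta$. So the bound is $a+B=\frac12-\frac54B$. The theorem follows from Proposition~\ref{prop:tree}(i).
\end{proof}

\section{An Upper Bound for Strongly Solvent Strategies}\label{s:strong}

Solvency constrains only the prefixes of Bidder~1's purchases. We now show that Theorem~\ref{thm:main} fails if every subset is constrained.

\begin{theorem}\label{thm:strong}
For every integer $d\ge1$ and every $B\in(0,1)$, there is a normalized monotone subadditive valuation on at most $16^d$ items with the following property. In any order of sale, no strongly solvent strategy, even a randomized one, guarantees more than $9/(Bd)$ against budget $B$.
\end{theorem}

\begin{proof}
Put $\rho=9/(Bd)$. We may assume that $\rho<1$. We start from a set-cover valuation with a logarithmic integrality gap, as in~\cite{BR11}, which limits how much Bidder~1 can spend. We then lower the value of every set that the adversary cannot stop her from buying with this amount.\medskip

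\noindent{\tt The Valuation.} The items are the subsets of $[4d]$ of size $2d$. For $i\in[4d]$, let $F_i$ be the set of items that contain $i$. For each $A\subseteq[4d]$ of size $d$, let $U_A$ be the set of items that are disjoint from $A$. There are at most $16^d$ sets $U_A$, and each has size $\binom{3d}{d}\ge3^d$. Call a set $S$ of items \emph{sparse} if $|S\cap U_A|\le\rho|U_A|$ for every $A$.

Let each $F_i$ cost $1/d$, and let each sparse set cost $\rho$. Define $v(S)$ to be the minimum of $1$ and the least total cost of such sets that cover $S$. Then $v$ is monotone and subadditive.

We check that $v(I)=1$. A cover of $I$ that uses at least $d$ of the sets $F_i$ costs at least $1$. In any other cover, the indices $i$ that are used lie in some set $A$ of size $d$. Then $U_A$ must be covered by sparse sets, which requires at least $1/\rho$ of them.\medskip

\noindent{\tt Her Spending.} In any price tree, let $S$ be strongly solvent. Each item lies in exactly $2d$ of the sets $F_i$, so
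\[
2d\,P_m(S)=\sum_{i=1}^{4d}\ \sum_{t\in S\cap F_i}p_t\ \le\ \sum_{i=1}^{4d}v(S\cap F_i)\ \le\ 4 .
\]
Hence $P_m(S)\le2/d$.\medskip

\noindent{\tt The Prices.} Apply Claim~\ref{clm:weights} to the family of all sets $U_A$, with $\gamma=1$, $w=1/d$, $M=2/d$ and $\lambda=\rho/3$. By part (a), the tree has budget $(w+M)/\lambda=B$. By part (b), every strongly solvent set $S$ and every $A$ satisfy
\[
2^{|S\cap U_A|}\,(1-\lambda)^{|U_A|}\le3\cdot16^d .
\]
Since $\lambda\le\frac12$, we have $1-\lambda\ge4^{-\lambda}$. Also $\lambda|U_A|\ge3^{d+1}/d\ge4d+2$. Taking logarithms gives
\[
|S\cap U_A|\ \le\ 4d+2+2\lambda|U_A|\ \le\ 3\lambda|U_A|\ =\ \rho|U_A| .
\]
So every strongly solvent set is sparse, and is worth at most $\rho$. The theorem follows from Proposition~\ref{prop:tree}(i).
\end{proof}

Adding worthless items gives the bound $O(1/(B\log m))$ for every $m\ge16$. This bound holds against one fixed deterministic adversary, whose strategy Bidder~1 may know. In a simultaneous auction with the same valuation, she has a strongly solvent bid with expected profit at least $\frac12-B$ against any known distribution of bids that respect the budget~\cite[Lemma 5]{FFGL13}. For fixed $B<\frac12$, the ratio between the two formats is therefore unbounded.

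Two questions remain. Is $\Psol(B)$ within a constant factor of $(1-\sqrt B)^2$ for all $B$? And, for fixed $B$, can a strongly solvent bidder always guarantee $\Omega(1/\log m)$?

\begin{thebibliography}{99}

\bibitem{ALV20} M.~\c{S}. Ahunbay, B.~Lucier and A.~Vetta. Two-buyer sequential multiunit auctions with no overbidding. arXiv:2006.03142, 2020.

\bibitem{BR11} K.~Bhawalkar and T.~Roughgarden. Welfare guarantees for combinatorial auctions with item bidding. In \emph{SODA}, 2011.

\bibitem{BCV15} N.~Bousquet, Y.~Cai and A.~Vetta. Welfare and rationality guarantees for the simultaneous multiple-round ascending auction. arXiv:1510.00295, 2015.

\bibitem{CCE09} E.~Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geometric and Functional Analysis}, 19, 2009.

\bibitem{CLL06} E.~Carlen, E.~Lieb and M.~Loss. An inequality of Hadamard type for permanents. \emph{Methods and Applications of Analysis}, 13, 2006.

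\bibitem{CKS16} G.~Christodoulou, A.~Kov\'acs and M.~Schapira. Bayesian combinatorial auctions. \emph{Journal of the ACM}, 63, 2016.

\bibitem{CC23} J.~Correa and A.~Cristi. A constant factor prophet inequality for online combinatorial auctions. In \emph{STOC}, 2023.

\bibitem{ES73} P.~Erd\H{o}s and J.~Selfridge. On a combinatorial game. \emph{Journal of Combinatorial Theory, Series A}, 14, 1973.

\bibitem{FF26} U.~Feige and A.~Fine. Constant-MMS allocations with subadditive valuations. arXiv:2612.31277, 2026.

\bibitem{FFGL13} M.~Feldman, H.~Fu, N.~Gravin and B.~Lucier. Simultaneous auctions are (almost) efficient. In \emph{STOC}, 2013. Lemma numbers refer to arXiv:1209.4703.

\bibitem{FKK26} G.~Fikioris, R.~Kleinberg, Y.~Kolumbus, Y.~Mansour and \'E.~Tardos. Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916, 2026.

\bibitem{KV05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.

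\bibitem{LLP99} A.~Lazarus, D.~Loeb, J.~Propp, W.~Stromquist and D.~Ullman. Combinatorial games under auction play. \emph{Games and Economic Behavior}, 27, 1999.

\bibitem{MKT18} R.~Meir, G.~Kalai and M.~Tennenholtz. Bidding games and efficient allocations. \emph{Games and Economic Behavior}, 112, 2018.

\bibitem{NRV} V.~V. Narayan, G.~Rayaprolu and A.~Vetta. Risk-free bidding in complement-free combinatorial auctions. arXiv:2111.14654, 2021.

\end{thebibliography}

\end{document}
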